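# The size of identifiable tensor-product bases for gridded space-time data with missing values

Claude

*Autonomous unpublished manuscript*

**Abstract:** Spatio-temporal regression with differential regularization is computed on a tensor product of $N$ linear finite elements and $M$ cubic B-splines. Its fixed-basis asymptotic theory requires the collocation matrix to have full rank. We ask how large $\min(N,M)$ can be under this requirement, when the mesh and the knots may be chosen after seeing which data are missing. For $n$ stations on a square grid, $m$ equispaced dates and meshes with a fixed minimum angle of at most $\pi/4$, we determine up to constants the proportion of missing data needed to rule out a given size. For any fixed missing proportion, a small enough fixed angle and comparable $\log n$ and $\log m$, the size that can be guaranteed is of exact order $\log n\log m$. By contrast, nearly linear size is available with high probability if the censoring is independent across stations or across dates. Polynomial size is available for small missing proportions if thin triangles are allowed. The method also determines, up to a constant factor in the exponent, the largest density of an $n\times n$ binary matrix without a complete $k\times k$ interval minor, for all $2\le k\le n/2$.

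**Key words:** collocation matrix; interval minors; partially observed space-time data; Schoenberg–Whitney conditions; shape-regular triangulations

## 1 Introduction

This work concerns space-time data observed on a grid, with an arbitrary pattern of missing values. Arnone, Sangalli and Vicini (2022) smooth such data by penalized least squares, using finite elements in space and B-splines in time. They prove consistency and asymptotic normality for a fixed basis, which should be rich enough to describe the field and must have a collocation matrix of full rank. For applications, they recommend choosing the discretization so that the rank condition holds.

How rich can such a discretization be? A single large gap is no obstacle to having many basis functions, since the mesh can be coarse around the gap and fine elsewhere. The difficulty is that one mesh must serve all dates, and one knot sequence all stations. We show that this can be very costly. On large grids, deleting one per cent of the data can reduce the attainable value of $\min(N,M)$, for shape-regular meshes, from order $\min(n,m)$ to order $\log n\log m$. We also show that no pattern with a fixed missing proportion gives a smaller order, provided the prescribed minimum angle is small enough and $\log n$, $\log m$ are comparable.

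Rank conditions for a given spline space go back to Schoenberg and Whitney (1953); see Sommer and Strauss (1996) for a multivariate version. Optimizing the space against a pattern is closer to a problem in extremal combinatorics. A *$k$-division* of a binary matrix, also called a complete interval minor, splits the rows and the columns into $k$ intervals each, so that all $k^2$ blocks contain a one.

Marcus and Tardos (2004) proved that an $n\times n$ matrix with no $k$-division has $O_k(n)$ ones. Fox (2013) obtained the bound $3k2^{8k}n$, and Cibulka and Kynčl (2016) the bound $\frac83(k+1)^22^{4k}n$. At constant density, these guarantee divisions of order $\log n$, as does the theorem of Kővári, Sós and Turán (1954). Cibulka and Kynčl also give a trade-off between size and density for permutation patterns, and such a trade-off is used in the recent preprint arXiv:2612.32324.

In the other direction, Fox deleted random dyadic rectangles to construct dense matrices with no large division. Theorem 6 of his preprint excludes divisions of order $\log^3n$ at constant density. Cibulka and Kynčl report a sharper form of his result, which at polynomial density has the order obtained here.

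Our obstructing patterns adapt Fox's construction to triangulations. The main new ingredient is the matching existence result, which rests on a weighted selection of scales in a two-parameter Haar expansion. For matrices, it raises the guarantee at constant density from $\log n$, the best published order we know of, to the optimal $\log^2n$.

Section 2 fixes the setting and Section 3 states the main results. Section 4 examines the roles of the censoring mechanism and of the mesh, and Section 5 treats binary matrices. Section 6 discusses limitations. All proofs are in the supplementary material.

## 2 Mathematical framework

### 2.1 Missing data setting

Let $\Omega=[0,1]^2$ and $T=[0,1]$. A *square of level $i$* is one of the $4^i$ closed dyadic squares of side $2^{-i}$ in $\Omega$. An *interval of level $j$* is one of the $4^j$ equal closed subintervals of $T$. Their product is a *cell of level $(i,j)$*.

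The $n=4^A$ stations $\mathbf p_i$ are the centres of the squares of level $A$. The $m=4^{A'}$ dates $t_j$ are the centres of the intervals of level $A'$. A *pattern* is the set $O$ of pairs $(i,j)$ at which the response is observed. Its missing proportion is
$$p(O)=1-\frac{|O|}{nm}.$$
Throughout, $\log$ has base 2. Constants without subscripts are absolute.

### 2.2 Basis systems and identifiability

A *discretization* has two parts: a conforming triangulation of $\Omega$, with nodal piecewise linear basis $\psi_1,\dots,\psi_N$, and a cubic B-spline basis $\varphi_1,\dots,\varphi_M$ on $T$ with simple interior knots. Vertices and knots may be placed anywhere. The *size* of the discretization is $\min(N,M)$. It is *$\theta$-regular* if every angle of every triangle is at least $\theta$.

The collocation matrix $B$ has entries $\psi_l(\mathbf p_i)\varphi_r(t_j)$, with rows indexed by $(i,j)\in O$ and columns by $(l,r)$. We call the discretization *identifiable* if $B$ has full column rank. Equivalently, no nonzero field
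$$f(\mathbf p,t)=\sum_{l,r}f_{lr}\psi_l(\mathbf p)\varphi_r(t)$$
vanishes at all observed sites. Without covariates, this is the rank condition in Assumption 1 of Arnone et al. (2022). With covariates, it is necessary for that condition.

That paper states that full rank is equivalent to having at least $NM$ observations, with one in each support. This condition is necessary but not sufficient. For example, cut $\Omega$ along one diagonal and observe only the stations on the other: an affine function vanishing on the second diagonal is then invisible. We therefore verify the rank directly in every construction.

Let $k_\theta(O)$ be the largest size of an identifiable $\theta$-regular discretization, or zero if there is none. The size that can be guaranteed at missing proportion $p$ is
$$k_\theta(n,m,p)=\min\{k_\theta(O):p(O)\le p\}.$$

## 3 Size of identifiable discretizations

Set
$$\Lambda(k)=\frac{\log(n/k)\,\log(m/k)}{k}.$$
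The first theorem shows that the missing proportion needed to rule out size $k$ is of order $\min\{1,\Lambda(k)\}$.

**Theorem 1.** *There is a constant $c>0$, and for every $0<\theta\le\pi/4$ a constant $C_\theta$, such that the following holds for all integers $1\le k\le\min(n,m)/512$.*

*(i) Every pattern with $p(O)\le c\min\{1,\Lambda(k)\}$ has $k_\theta(O)\ge k$.*

*(ii) Some pattern with $p(O)\le C_\theta\Lambda(k)$ has $k_\theta(O)<k$.*

The pattern in (ii) defeats all $\theta$-regular meshes and all knot sequences at once, including those that concentrate their basis functions in a small part of the domain.

Part (i) requires a small missing proportion. The next theorem covers every fixed proportion, at the price of a smaller angle.

**Theorem 2.** *For every $p\in(0,1)$ there are $c_p>0$ and $\theta_p\in(0,\pi/4]$ with the following property. Fix $0<\theta\le\theta_p$, and let $n,m\to\infty$ with $\log n/\log m$ bounded away from zero and infinity. Then, eventually,*
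$$c_p\log n\log m\le k_\theta(n,m,p)\le\frac{C_\theta}{p}\log n\log m.$$
*If $p\le c$, one can take $\theta_p=\pi/4$ and $c_p=c/(5p)$.*

## 4 The roles of the censoring and of the mesh

### 4.1 Censoring independent in space or in time

Arnone et al. (2022) compare four censoring schemes: (a) independent in space and time, (b) dependent in time only, (c) dependent in space only, and (d) dependent in both. The patterns of Theorem 1(ii) are random unions of space-time boxes of many sizes, so they are dependent in both. This is essential, as the next statement shows. It covers (b), (c) and the Bernoulli version of (a).

**Proposition 1.** *Let each site be missing with probability at most $p<1$. Suppose that the missingness records of the stations are independent, or that those of the dates are independent. Put $G=\lceil2\ln(nm)/(1-p)^4\rceil$. If $\min(n,m)\ge16G$, then with probability at least $1-1/(nm)$,*
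$$k_{\pi/4}(O)\ge\frac{\min(n,m)}{64G}.$$

### 4.2 Meshes with thin triangles

The minimum angle is also essential.

**Theorem 3.** *Let $n$ exceed an absolute constant, let $m\ge4$, and let $p(O)\le1/25600$. If no restriction is placed on the angles, there is an identifiable discretization with*
$$N\ge\frac{\sqrt n}{64\log n},\qquad M\ge\frac m{16}.$$

Thus a routine mesh quality requirement, such as the $30^\circ$ bound used for Lake Victoria by Arnone et al. (2022), can separate polynomial from polylogarithmic size. The reason is that a small set of missing pixels cannot contain well-distributed long segments in most directions.

## 5 Divisions of binary matrices

For stations on a transect and piecewise constant bases, an identifiable discretization with $N=M=k$ is exactly a $k$-division of the pattern. In this case we can treat all densities. Here $n$ is any integer, and $\operatorname{ex}(n,k)$ is the largest number of ones in an $n\times n$ binary matrix with no $k$-division.

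**Theorem 4.** *There are absolute constants $c',C'>0$ such that, for all $2\le k\le n/2$,*
$$c'\min\Big\{\log n,\frac{\log^2(n/k)}k\Big\}\le\log\frac{n^2}{\operatorname{ex}(n,k)}\le C'\min\Big\{\log n,\frac{\log^2(n/k)}k\Big\}.$$

The second inequality comes from Fox's construction, and we claim no new idea for it. The first follows from his bound $3k2^{8k}n$ when $k$ is at most a small multiple of $\log n$. Our contribution is its validity over the whole range.

## 6 Discussion and future research directions

A small missing proportion does not ensure that a rich shape-regular tensor basis of full rank exists. This limits the reach of arguments that invert $B^\top B$. It does not show that the penalized estimator performs badly, since the penalty can determine coefficients that the data do not.

Our results concern orders of magnitude, and the constants are too crude to be informative at the size of the Lake Victoria data. They also concern rank rather than conditioning or approximation error: the meshes that attain the worst-case lower bounds may be fine only in a small region.

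We have not determined the optimal exponent of $n$ in Theorem 3, the best dependence of $\theta_p$ on $p$, or the threshold when $N$ and $M$ are of very different orders. Extending the existence results to irregular domains would also be useful.

## References

Arnone, E., Sangalli, L. M., and Vicini, A. (2022). Smoothing spatio-temporal data with complex missing data patterns. *Statistical Modelling*. doi: 10.1177/1471082X211057959.

arXiv:2612.32324 (2026). The maximum and typical Stanley–Wilf limits have the same exponent. Preprint.

Bern, M., Eppstein, D., and Gilbert, J. (1994). Provably good mesh generation. *J. Comput. System Sci.*, **48**, 384–409.

Cibulka, J. and Kynčl, J. (2016). Better upper bounds on the Füredi–Hajnal limits of permutations. arXiv:1607.07491.

Córdoba, A. (1977). The Kakeya maximal function and the spherical summation multipliers. *Amer. J. Math.*, **99**, 1–22.

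Fox, J. (2013). Stanley–Wilf limits are typically exponential. arXiv:1310.8378.

Hochman, M. and Shmerkin, P. (2012). Local entropy averages and projections of fractal measures. *Ann. of Math.*, **175**, 1001–1059.

Kővári, T., Sós, V. T., and Turán, P. (1954). On a problem of K. Zarankiewicz. *Colloq. Math.*, **3**, 50–57.

Marcus, A. and Tardos, G. (2004). Excluded permutation matrices and the Stanley–Wilf conjecture. *J. Combin. Theory Ser. A*, **107**, 153–160.

Schoenberg, I. J. and Whitney, A. (1953). On Pólya frequency functions III. *Trans. Amer. Math. Soc.*, **74**, 246–259.

Sommer, M. and Strauss, H. (1996). A condition of Schoenberg–Whitney type for multivariate spline interpolation. *Adv. Comput. Math.*, **5**, 381–397.

# Supplementary material

We write $|U|$ for Lebesgue measure, $\langle g\rangle_W$ for the mean of $g$ over $W$, and $\lambda Q$ for the concentric dilate of a square $Q$ by the factor $\lambda$.

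## S1 A local criterion

Let $\Pi$ be the space of polynomials of degree at most one in $\mathbf p$ and at most three in $t$. For $D\ge2$ a power of two, a *block of order $D$* is a cell containing $D\times D$ stations and $D^2$ dates. It is *good* if no nonzero element of $\Pi$ vanishes at all its observed sites.

A completely observed block of order 2 is good. Moreover, a nonzero element of $\Pi$ vanishes identically in space on at most three dates. On any other date it vanishes at no more than $D$ stations of a block. Hence a block is good whenever more than a fraction $4/D$ of its sites are observed.

We use the following criterion.

**(I)** *Suppose that, for every knot interval $J$, each vertex belongs to a triangle $\tau$ such that $\tau\times J$ contains a good block. Then the discretization is identifiable.*

Indeed, a field agrees on $\tau\times J$ with an element of $\Pi$. If it vanishes at the observed sites, it therefore vanishes at every vertex at all times, and so is zero.

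## S2 Three lemmas

Squares and intervals both form trees in which each node has four children. Lemmas 1 and 3 use only this structure. Put $c_0=10^{-6}$.

**Lemma 1.** *Let $U$ be a union of cells of level $(a,b)$. Let $1\le s\le\min(a,b)$ and $K=4^s$, and suppose that*
$$|U|\le c_0\min\Big\{1,\frac{(a-s+1)(b-s+1)}K\Big\}.\tag{S1}$$
*Then there are $K/2$ squares of a common level in $[s,a]$, and $K/2$ intervals of a common level in $[s,b]$, such that none of their products is contained in $U$.*

*Proof.* Let $g=1_U$. Let $\mathbb E_i$ average in space over squares of level $i$, and let $\mathbb F_j$ average in time over intervals of level $j$. The functions
$$d_{ij}=(\mathbb E_i-\mathbb E_{i-1})(\mathbb F_j-\mathbb F_{j-1})g,\qquad1\le i\le a,\quad1\le j\le b,$$
are projections of $g$ onto mutually orthogonal subspaces. Thus $\sum_{i,j}\int d_{ij}^2\le|U|$.

For $0\le u\le a-s$ and $0\le v\le b-s$, define
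$$e_{uv}=\sum_{\alpha,\beta=0}^{s-1}2^{-(\alpha+\beta)/2}\,d_{u+s-\alpha,\,v+s-\beta}^2 .$$
Since $(1-2^{-1/2})^{-2}<12$, we have $\sum_{u,v}\int e_{uv}\le12|U|$. By (S1), some pair $(u,v)$ has $K\int e_{uv}\le12c_0$. Hence some cell $W=Q_0\times J_0$ of level $(u,v)$ satisfies
$$\langle g\rangle_W+K\langle e_{uv}\rangle_W\le13c_0.\tag{S2}$$

Start with the $K$ squares of level $u+s$ in $Q_0$ and the $K$ intervals of level $v+s$ in $J_0$. We call these the *fine* elements, and we discard some of them in two rounds.

First discard each fine $Q$ with $\langle g\rangle_{Q\times J_0}>1/4$, and each fine $J$ with $\langle g\rangle_{Q_0\times J}>1/4$. This removes at most $8K\langle g\rangle_W$ elements.

Next put $\tau_{\alpha\beta}=2^{-(\alpha+\beta)/4}/160$, so that $\sum_{\alpha,\beta\ge0}\tau_{\alpha\beta}<1/4$. For $0\le\alpha,\beta<s$, call a cell of level $(u+s-\alpha,v+s-\beta)$ in $W$ *bad* if the constant value of $|d_{u+s-\alpha,v+s-\beta}|$ on it exceeds $\tau_{\alpha\beta}$. Each such cell occupies a fraction $4^{\alpha+\beta}/K^2$ of $W$. The number of bad cells of this level is therefore at most
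$$K^24^{-\alpha-\beta}\tau_{\alpha\beta}^{-2}\,\langle d_{u+s-\alpha,v+s-\beta}^2\rangle_W.$$
For each bad cell, discard its $4^\alpha$ fine squares or its $4^\beta$ fine intervals, whichever are fewer. This costs at most $2^{\alpha+\beta}$ elements per cell, and so at most $160^2K^2\langle e_{uv}\rangle_W$ in total.

By (S2), the two rounds remove fewer than $K/2$ elements. If $Q$ and $J$ both remain, no bad cell contains $Q\times J$. Summing the $d_{ij}$ over the $s^2$ levels and telescoping gives
$$\langle g\rangle_{Q\times J}\le\langle g\rangle_{Q\times J_0}+\langle g\rangle_{Q_0\times J}-\langle g\rangle_W+\sum_{\alpha,\beta}\tau_{\alpha\beta}<\frac34 .$$
Hence $Q\times J\not\subset U$. □

The next lemma turns the selected squares into a mesh of the whole domain. It uses balanced quadtrees, as in Bern, Eppstein and Gilbert (1994).

**Lemma 2.** *In the setting of Lemma 1, suppose that $s\ge3$ and that (S1) holds with $c_0/961$ in place of $c_0$. Then there are a triangulation of $\Omega$ into right isosceles triangles with at least $K/32$ vertices, and $K/2$ non-overlapping intervals, with the following property. Every product of a triangle and one of these intervals contains a cell of level $(a,b)$ that is not in $U$.*

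*Proof.* For an interval $I$ of level $b$, let $U_I\subset\Omega$ be the spatial section of $U$ over the interior of $I$. Define
$$U_I^*=\Omega\cap\bigcup\{31Q':Q'\subset U_I\text{ is a square of level at most }a\}.$$
The maximal squares $Q'$ suffice in this union, and they do not overlap. Thus $U^*=\bigcup_IU_I^*\times I$ is a union of cells of level $(a,b)$ with $|U^*|\le961|U|$. Apply Lemma 1 to $U^*$, obtaining a family $\mathcal G$ of squares of level $\ell$ and a family $\mathcal J$ of intervals.

Split a square $S$ into its four children exactly when its level is at most $\ell-3$ and $3S$ contains a member of $\mathcal G$. The root is split. If $S$ is split, so is every square $S'$ of the preceding level that meets $S$, because $3S\subset3S'$. The rule therefore defines a quadtree in which touching leaves differ by at most one level.

Join the centre of each leaf to its corners, and to those midpoints of its sides that are corners of other leaves. This gives a conforming triangulation into right isosceles triangles. Each member of $\mathcal G$ lies in a leaf of level $\ell-2$. So there are at least $K/32$ leaves, and at least as many vertices.

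Every triangle contains a square $Q'$ two levels below its leaf, hence of level at most $a$. The parent $S$ of that leaf is split, and $3S\subset31Q'$. So $31Q'$ contains some $Q\in\mathcal G$. Given $J\in\mathcal J$, we have $Q\times J\not\subset U^*$, so $Q\not\subset U_I^*$ for some $I\subset J$ of level $b$. It follows that $Q'\not\subset U_I$, as required. □

The last lemma is the random construction of Fox (2013), with the union bound taken over subtrees.

**Lemma 3.** *Let $64\le h\le\min(n,m)$ be an integer, let $4^\ell\le h<4^{\ell+1}$, and put $q=32/h$. Mark each cell of level $(i,j)$, for $\ell\le i\le A$ and $\ell\le j\le A'$, independently with probability $q$. With probability at least $1-3\cdot9^{-h}$, the following holds. For any $h$ distinct squares of levels at most $A$ and any $h$ distinct intervals of levels at most $A'$, one of their products lies in a marked cell.*

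*Proof.* Add all ancestors to the two families. This gives rooted subtrees with $x\ge h$ and $y\ge h$ nodes. There are at most $16^x$ rooted subtrees with $x$ nodes, as one sees by listing the set of children of each node in breadth-first order.

Fewer than $h/3$ nodes of either tree have level below $\ell$. Hence at least $xy/4\ge h(x+y)/8$ products of nodes of the two subtrees are eligible for marking. The probability that some pair of subtrees has no marked product is at most
$$\sum_{x,y\ge h}(16e^{-4})^{x+y}\le\Big(\sum_{x\ge h}3^{-x}\Big)^2\le3\cdot9^{-h}.\qquad\square$$

The number of pairs of levels used in Lemma 3 is
$$L=(A-\ell+1)(A'-\ell+1)\le\log(16n/h)\log(16m/h).\tag{S3}$$

## S3 Proof of Theorem 1

*Part (i).* Blocks of order 2 are the cells of level $(a,b)=(A-1,A'-1)$. The union $U$ of the incomplete ones has $|U|\le16p(O)$.

Choose $K=4^s\in[32k,128k)$. Then $3\le s\le\min(a,b)$. Since $\log(n/k)\ge9$,
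$$a-s+1=\tfrac12\log(n/K)\ge\tfrac19\log(n/k),$$
and likewise in time. For $c$ small enough, Lemma 2 applies. Place the knots so that each of $K/2$ knot intervals contains one selected interval. Then $N,M\ge k$, all angles are at least $\pi/4$, and (I) gives identifiability.

*Part (ii).* Let $h=\lfloor k/(432\cot\theta)\rfloor$. If $h<64$, then $\Lambda(k)\ge81/k$ is bounded below in terms of $\theta$, and the empty pattern suffices.

Otherwise, mark cells as in Lemma 3, and delete all sites in $3Q\times J$ for every marked cell $Q\times J$. Each site is deleted with probability at most $9qL$. By Markov's inequality and (S3), some outcome satisfies both the conclusion of Lemma 3 and
$$p(O)\le18qL\le C_\theta\Lambda(k).$$
Suppose that this pattern has an identifiable $\theta$-regular discretization with $N,M\ge k$. We extract $h$ distinct intervals and $h$ distinct squares from it.

The B-splines $\varphi_1,\varphi_5,\varphi_9,\dots$ are nonzero on pairwise disjoint subintervals of $T$, each of which must contain a date. Assign to each of them the smallest interval $J$ of level at most $A'$ that contains all the dates where it is nonzero. An interval of level $A'$ is assigned at most once. If $J$ has a smaller level, the B-spline is nonzero at one of the three points that subdivide $J$, so $J$ is assigned at most three times. We obtain at least $M/12\ge h$ distinct intervals.

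For a vertex $v$, let $r_v$ be the largest sup-norm distance from $v$ to a point of $\operatorname{supp}\psi_v$. Choose a square $Q_v\ni v$ of the greatest level, at most $A$, whose side is at least $r_v$. Then $\operatorname{supp}\psi_v\subset3Q_v$. We bound the number of vertices assigned to a square $Q$ of side $\sigma$.

* If $Q$ has level $A$, then $3Q$ contains at most nine stations. Identifiability makes the $\psi_v$ linearly independent on the stations, so there are at most nine such vertices.
* If $Q$ has a smaller level, each such vertex has an edge longer than $\sigma/2$. Its support therefore has area at least $\sigma^2\tan\theta/16$. Each triangle belongs to three supports, and $3Q$ has area $9\sigma^2$, so there are at most $432\cot\theta$ such vertices.

We thus obtain at least $h$ distinct squares. By Lemma 3, there are a vertex $v$ and a B-spline $\varphi_r$ whose assigned square and interval have their product in a marked cell $Q\times J$. Since $3Q_v\subset3Q$, the function $\psi_v\varphi_r$ vanishes at every observed site. This contradicts identifiability. □

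## S4 Proof of Theorem 2

The upper bound follows from Theorem 1(ii) with $k=\lceil C_\theta\log n\log m/p\rceil$. For $p\le c$, the lower bound follows from Theorem 1(i) with $k=\lfloor c\log n\log m/(4p)\rfloor$.

Now fix any $p<1$, and put $\delta=(1-p)/2$ and $\eta=\delta/20$. We will find a cell in which Lemma 2 applies, and then extend its mesh to $\Omega$. All statements below are for large $n,m$.

*Step 1: blocks with data in all four directions.* Fix a power of two $D$ with $4/D<\delta$, and let $(a,b)$ be the level of the blocks of order $D$. By Section S1, the good blocks have total measure at least $\delta$.

A *run* from a block is a string of consecutive blocks that starts with it, has the same time interval, and proceeds in one of the four spatial axis directions. Remove every good block that has a run in which the proportion of good blocks is below $\eta$.

This removes measure at most $\eta$ per direction, by the rising sun argument. Namely, in each line of blocks take the first block removed for that direction together with such a run, then the first one beyond this run, and so on. These runs are disjoint and cover the blocks removed for that direction.

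Also remove the blocks at distance less than $\eta$ from $\partial\Omega$, which have measure at most $6\eta$. The union $E$ of the remaining good blocks has $|E|\ge\delta/2$.

*Step 2: a cell that is almost full at a coarser scale.* Put $\epsilon=c_0/(6\cdot961)$, and fix an integer $P$ with $(1-\epsilon)^{P-1}<\delta/2$. Let $a'=\lfloor a/P\rfloor$ and $b'=\lfloor b/P\rfloor$. For $1\le i\le P$, let $E_i$ be the union of the cells of level $(ia',ib')$ that contain a block of $E$.

The sets $E_i$ decrease and have measures in $[\delta/2,1]$. So $|E_{i+1}|\ge(1-\epsilon)|E_i|$ for some $1\le i<P$. Hence $E_{i+1}$ fills at least a fraction $1-\epsilon$ of some cell $Q_0\times J_0$ of level $(ia',ib')$.

Let $\sigma_0$ be the side of $Q_0$. Among the subcells of $Q_0\times J_0$ of relative level $(a',b')$, let $U$ consist of those that are outside $E_{i+1}$ or at distance less than $\epsilon\sigma_0$ from $\partial Q_0$. Its relative measure is at most $6\epsilon$. Choose $K=4^s\in(a'b'/16,a'b'/4]$. Since $\log n$ and $\log m$ are comparable, $3\le s\le\min(a',b')/2$, and so $(a'-s+1)(b'-s+1)\ge K$.

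After rescaling, Lemma 2 gives a triangulation of $Q_0$ with at least $K/32$ vertices, and $K/2$ intervals, such that every product of a triangle and an interval contains a block of $E$. Place the knots as in Section S3. Every triangle reaches distance $\epsilon\sigma_0$ from $\partial Q_0$, so each edge on $\partial Q_0$ has length at least $\epsilon\sigma_0/2$. Also $\sigma_0\to0$, and the centre $x$ of $Q_0$ is at distance at least $\eta/2$ from $\partial\Omega$.

*Step 3: extension of the mesh.* Put $\Gamma=64/\eta^3$. Let $Q_i=\Gamma^iQ_0$ for $0\le i<r$, where $r$ is chosen so that $Q_{r-1}$ has side in $(\Gamma^{-2},\Gamma^{-1}]$. Let $Q_r=\Omega$.

Cut each ring $Q_{i+1}\setminus Q_i$ into four trapezoids by joining corresponding corners. Triangulate each trapezoid by joining one outer corner to all mesh vertices on its inner side. In units of the side of $Q_{i+1}$, each new triangle has diameter at most 2, a base of length at least $\epsilon\Gamma^{-2}/2$, and corresponding height at least $\eta/4$. All angles are therefore at least some $\theta_p>0$.

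Every new vertex belongs to a triangle $\tau$ whose base is a full outer side of a ring. By (I), it suffices to find a good block in $\tau\times J$ for each knot interval $J$.

Keep the same units, and take axis-parallel coordinates $(\xi,\zeta)$ centred at $x$, oriented so that the base of $\tau$ lies on the line $\xi=H$. Then $\eta/2\le H\le1$, and the base covers $|\zeta|\le\eta/2$. The inner square $Q_i$, which contains the apex of $\tau$, lies in $|\xi|,|\zeta|\le1/\Gamma$. For $\eta^2/8\le\xi\le H$, the cross-section of $\tau$ therefore covers
$$|\zeta|\le\frac{\eta^2}{16}\cdot\frac\eta2-\frac1\Gamma=\frac1\Gamma.$$

Take a block of $E$ in $Q_0\times J$, and consider its longest run towards the base that stays within $\xi\le H$. This run lies in $|\zeta|\le1/\Gamma$ and has length at least $\eta/4$. By Step 1, its good blocks have total length at least $\eta^2/4$. Its blocks that meet $\xi<\eta^2/8$ have total length at most $\eta^2/8+2/\Gamma<\eta^2/4$. So one of its good blocks lies in $\tau\times J$.

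The discretization is thus identifiable, and its size is at least $K/32\ge c_p\log n\log m$. □

## S5 Proofs of Proposition 1 and Theorem 3

*Proof of Proposition 1.* We use the uniform mesh obtained by cutting each square of level $i$ along a diagonal. Each of its triangles contains a square of level $i+1$.

Suppose the stations are independent. Take the largest $i\ge0$ with $4^{A-i-2}\ge G$, so that $N\ge n/(64G)$. Each triangle contains at least $G$ disjoint $2\times2$ groups of stations. On a given date, the probability that none of them is complete is at most
$$(1-(1-p)^4)^G\le(nm)^{-2}.$$
So, with probability at least $1-1/(nm)$, every triangle has a complete group on every date. Knot intervals with four dates each then give identifiability, with $M\ge m/4$.

Suppose the dates are independent. Take $i=A-2$, and take $\lfloor m/(4G)\rfloor$ knot intervals with at least $4G$ dates each. The same estimate shows that, with probability at least $1-1/(nm)$, every station has four observed dates in every knot interval. A field vanishing at the observed sites then vanishes at all stations at all times, and is zero. Here $N\ge n/16$ and $M\ge m/(8G)$. □

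*Proof of Theorem 3.* We use the second moment argument of Córdoba (1977). Rescale $\Omega$ to $[0,S]^2$ with $S=\sqrt n/2$, so that blocks of order 2 lie over unit squares. Let $R\in[\log S,2\log S)$ be a power of two and put $H=S/(4R)$. For large $n$, $H$ is a multiple of 16.

For integers $0\le u<S/4$ and $S/4\le y<S/2$, the *segment* $\ell(u,y)$ consists of the $S/2$ unit squares with lower left corners
$$(x,\ y+\lfloor ux/S\rfloor),\qquad S/4\le x<3S/4.$$
Divide the range of $y$ into $R$ consecutive windows of length $H$. A *bundle* is the set of segments with a given $u$ and with $y$ in a given window. There are $SR/4$ bundles.

We claim that a set $V$ of unit squares containing a segment from at least half of the bundles has $\#V\ge S^2/800$. Choose one such segment from each of these bundles, forming a family $\mathcal L$ with $\#\mathcal L\ge SR/8$.

Distinct segments with the same $u$ have no common square. If $|u-u'|=d\ge1$, a common square in column $x$ requires $|y-y'+(u-u')x/S|<1$. This allows at most $3S/d$ columns. It also forces $|y-y'|\le d$, which leaves at most $2+2d/H$ windows for $y'$. Thus, for each $\ell\in\mathcal L$,
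$$\sum_{\ell'\in\mathcal L}\#(\ell\cap\ell')\le\frac S2+\sum_{d=1}^{S/4}2\Big(2+\frac{2d}H\Big)\frac{3S}d\le25SR.$$
The claim follows from the Cauchy–Schwarz inequality:
$$\#V\ge\frac{(\#\mathcal L\cdot S/2)^2}{25SR\,\#\mathcal L}\ge\frac{S^2}{800}.$$

At most a fraction $1/1600$ of the blocks are incomplete. So at least half of the $m/4$ block intervals have fewer than $S^2/800$ incomplete blocks. By the claim, on each of these intervals at least half of the bundles have a complete block in every segment. Hence one bundle has this property on at least $m/16$ intervals. Choose the knots so that each knot interval contains exactly one of these intervals.

Let this bundle have parameter $u$ and window $[y_0,y_0+H)$. For spatial coordinates $(\xi_1,\xi_2)$, put $\zeta=\xi_2-u\xi_1/S$. In the coordinates $(\xi_1,\zeta)$,
$$\ell(u,y)\subset[S/4,3S/4]\times[y-2,y+1].$$
Cut the band $y_0\le\zeta\le y_0+H$ into strips $y_1\le\zeta\le y_1+16$, and cut each strip along a diagonal. Its two triangles contain $\ell(u,y_1+2)$ and $\ell(u,y_1+15)$, respectively.

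Cut each of the two trapezoids outside the band along a diagonal. The resulting triangles have area at least $S^2/8$ and perimeter $O(S)$. For large $n$, each therefore contains more than $S^2/800$ unit squares.

Every product of a triangle and a knot interval now contains a complete block, so (I) applies. Finally, $N\ge H/8\ge\sqrt n/(64\log n)$. □

## S6 Proof of Theorem 4

We apply Lemmas 1 and 3 with both trees consisting of intervals, one of rows and one of columns.

*Upper bound.* A single row of ones shows that $\log(n^2/\operatorname{ex}(n,k))\le\log n$. This suffices when $k\le100\log n$, since $\log^2(n/k)/k$ is then at least a constant multiple of $\log n$.

Let $k>100\log n$, put $h=\lceil k/3\rceil$, and choose $4^A\in[n,4n)$. In the $4^A\times4^A$ matrix of ones, erase the cells marked in Lemma 3, and keep the top left $n\times n$ part. As in Section S3, $k$ disjoint groups of consecutive rows have at least $h$ distinct smallest enclosing nodes, and so do $k$ such groups of columns. So, on the event of Lemma 3, there is no $k$-division.

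Each entry survives with probability $(1-q)^L\ge e^{-x}$, where $x=64L/h$. Since $1\le L\le4\log^2n$, we have $1/h\le x\le h$. Therefore
$$e^{-x}(1-e^{-x})\ge\frac{e^{-h}}{2h}\ge3\cdot9^{-h},$$
and consequently
$$\operatorname{ex}(n,k)/n^2\ge e^{-x}-3\cdot9^{-h}\ge e^{-2x}.$$
By (S3), $x\le C\log^2(n/k)/k$, as required.

*Lower bound for dense matrices.* We first prove that there is an absolute $c_1\in(0,1)$ with the following property.

**(D)** *If $k\le n/2$ and the proportion of zeros is at most $c_1\min\{1,\log^2(n/k)/k\}$, then there is a $k$-division.*

If $k>n/8$, there are at most $72c_1n\le n/2$ zeros, so at least $k$ rows are full. If $k\le n/8$, restrict to the top left submatrix of order $4^a\in(n/4,n]$, and choose $K=4^s\in[2k,8k)$. Then $s\le a$ and
$$a-s+1\ge\max\{1,\tfrac12\log(n/(8k))\}\ge\tfrac15\log(n/k).$$
For small $c_1$, Lemma 1 applies to the set of zeros. It gives $k$ disjoint row intervals and $k$ disjoint column intervals whose products all contain a one. Extending them to partitions proves (D).

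*Lower bound in general.* Consider a matrix of density $2^{-z}$, where
$$z\le c'\min\{\log n,\log^2(n/k)/k\}.$$
We show that it has a $k$-division if $c'$ is small enough. When $z\le c_1$, this follows from (D), because $1-2^{-z}\le z$. When $z>c_1$, we reduce to (D) by averaging entropy over scales, a device familiar from Hochman and Shmerkin (2012).

Put
$$r=\lceil\log n\rceil,\qquad Z=z+2,\qquad t=\big\lceil(256Z/c_1)^{1/2}\big\rceil,\qquad w=\lfloor r/t\rfloor.$$
We have $t^2\le CZ$ and $Z\le Cc'\min\{r,r^2/k\}$, with $C$ independent of $c'$. So, for small $c'$,
$$t\le r,\qquad w\ge\frac r{2t},\qquad Z\le\frac r{128},\qquad w\ge\max\{100,10\sqrt k\}.\tag{S4}$$

Choose a one of the matrix uniformly at random. Write its row and column indices, counted from zero, with $r$ bits each. Split the leading $tw$ bits of each index into words of length $w$, giving $X=(X_1,\dots,X_t)$ and $Y=(Y_1,\dots,Y_t)$. Write $\mathsf H$ for entropy and $\mathsf I$ for mutual information.

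The full pair of indices has entropy at least $2r-Z$, so $\mathsf H(X,Y)\ge2tw-Z$. It follows that $\mathsf I(X;Y)\le Z$ and that $\mathsf H(X\mid Y),\mathsf H(Y\mid X)\ge tw-Z$. The chain rule gives
$$\sum_{i,j}\mathsf I(X_i;Y_j\mid X_{<i},Y_{<j})=\mathsf I(X;Y)\le Z.$$
For each $j$ it also gives
$$\sum_i\big[w-\mathsf H(X_i\mid X_{<i},Y_{<j})\big]=tw-\mathsf H(X\mid Y_{<j})\le Z,$$
and the symmetric bound holds for $Y$.

Choose $(i,j)$ uniformly, and choose the prefixes $(X_{<i},Y_{<j})$ according to their law. Apply Markov's inequality to the conditional mutual information and to the two entropy deficits, all of which are nonnegative. We obtain a conditional law $\mu$ of $(X_i,Y_j)$, with marginals $\mu_1,\mu_2$, such that
$$\mathsf I(\mu)\le\frac{4Z}{t^2}\le\frac{c_1}{64},\qquad\mathsf H(\mu_1),\mathsf H(\mu_2)\ge w-\frac{4Z}t\ge\frac{15w}{16}.$$

Let $\chi$ be the total mass of the atoms of $\mu_1$ that exceed $2^{-w/2}$. There are fewer than $2^{w/2}$ of them, so $\mathsf H(\mu_1)\le1+w-\chi w/2$. Hence $\chi\le1/4$.

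Put $n'=\lfloor2^{w/2}/4\rfloor$. Going through the remaining atoms in order, form $n'$ successive groups, each of mass between $2^{-w/2}$ and $2\cdot2^{-w/2}$. Each group has mass at least $1/(8n')$. Do the same for $\mu_2$.

Define an $n'\times n'$ matrix by writing a one where the product of two groups has positive $\mu$-mass. By Jensen's inequality,
$$(\mu_1\otimes\mu_2)(\operatorname{supp}\mu)\ge2^{-\mathsf I(\mu)}\ge1-c_1/64.$$
Each zero accounts for product mass at least $1/(64n'^2)$ outside $\operatorname{supp}\mu$. So the proportion of zeros is at most $c_1$. By (S4),
$$\log(n'/k)\ge w/2-3-2\log(w/10)\ge w/10\ge\sqrt k.$$
Thus (D) gives a $k$-division of the new matrix. The groups correspond to successive disjoint sets of rows and of columns of the original matrix, so the original matrix has a $k$-division too. □
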